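\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\optm}{\mathrm{OPT}^-}
\newcommand{\fmms}{\mathrm{FMMS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hf}{\hat{f}}

\title{Round-Robin Is Asymptotically Proportional\\ for Subadditive Objectives under Arbitrary Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Round-Robin protocol, $n$ agents take turns selecting from $m$ items. An agent with an additive objective can secure a $1/n$ fraction of the best value available at their first turn, and Amanatidis, Birmpas, Lazos, Leonardi and Reiffenh\"auser showed that a greedy agent with a monotone submodular objective and a $p$-system constraint secures $1/(n+p)$. For subadditive objectives, standard tools give $1/O(n\log m)$. We ask whether an agent with many competitors loses anything at all by being merely subadditive, and show that asymptotically they do not. Under any downward-closed constraint, and against arbitrary behavior of the others, a subadditive agent can secure a fraction
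\[
\frac{1}{\,n+O\big(n^{2/3}\log^{1/3}m+\log m\big)}\,.
\]
Whenever $m=2^{o(n)}$ this is $(1-o(1))/n$, which is optimal including the constant. In the same range, a random initial order lets the agent secure in expectation a $(1-o(1))/n$ fraction of their optimal value over \emph{all} items, which is also optimal. The first result extends to arbitrary picking sequences and yields $(1-o(1))$-proportionality up to one item. Our policies are not efficient in general, but the worst-case bound can be attained in polynomial time by a monotone unconstrained agent who knows the policies of the others.
\end{abstract}

\section{Introduction}

Taking turns is attractive because it asks so little of whoever runs it. Nobody reports a valuation and nothing is computed centrally. The natural measure of such a protocol is what a participant can secure without any assumption about the others.

Amanatidis et al.~\cite{ABLLR} study this measure for agents with submodular objectives and combinatorial constraints. Their benchmark $\optm_i$ is the value of the best feasible set that is still available when agent $i$ first moves. They prove that greedy choices yield $\optm_i/(n+p)$ for a monotone objective and a $p$-system constraint. Notably, the cost $n$ of competition and the cost $p$ of the constraint add up instead of multiplying. They propose subadditive objectives as a direction for future work.

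Subadditive objectives are difficult even for an agent with unlimited computational power. A submodular or XOS objective has an additive lower bound that is exact on an optimal set, and picking according to that lower bound yields $\optm_i/n$. For a subadditive objective, the best additive lower bound may be off by a factor $\Theta(\log m)$ \cite{Dobzinski,BR}, so the same policy is only guaranteed $\optm_i/O(n\log m)$. This suggests a question that is sharper than whether some approximation is possible:
\begin{quote}
\emph{Does the cost of subadditivity multiply the cost of competition, or is it absorbed by it? With many competitors, is a subadditive agent any worse off than an additive one?}
\end{quote}
We show that it is absorbed. Unless the number of items is exponential in the number of agents, the two guarantees agree up to a factor $1-o(1)$.

\smallskip
\noindent\textbf{Our Contribution.}
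For $b\ge1$, define
\begin{equation}\label{eq:Lambda}
\Lambda(b,m)=b+10\max\{b^{2/3}L^{1/3},\,L\}\,,\qquad\text{where } L=1+\ln m\,.
\end{equation}
Then $\Lambda(b,m)=O(b+\log m)$ always, and $\Lambda(b,m)=(1+o(1))b$ when $\log m=o(b)$. Objectives need not be monotone, and constraints may be arbitrary independence systems.
\begin{itemize}
\item \textbf{An asymptotically optimal worst-case guarantee.} Every subadditive agent can secure $\optm_i/\Lambda(n-1,m)$ (Theorem~\ref{thm:main}), while $\optm_i/n$ cannot be exceeded (Example~\ref{ex:tight}). More generally, in any picking sequence whose additive guarantee is $1/(b+1)\le 1/2$, the subadditive guarantee is at least $1/\Lambda(b,m)$.

\item \textbf{Fairness guarantees.} For $m=2^{o(n)}$, an agent can enforce $(1-o(1))$-proportionality up to one item on their own (Corollary~\ref{cor:prop1}). The bound of Theorem~\ref{thm:main} also holds in every pure equilibrium (Corollary~\ref{cor:eq}).

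\item \textbf{Efficient responses.} If the policies of the others are known, a monotone unconstrained agent can reach $\optm_i/\Lambda(n-1,m)$ in expected polynomial time, with $O(n+\log m)$ value queries (Theorem~\ref{thm:algorithm}).

\item \textbf{Ex-ante proportionality.} With a random initial order and $m=2^{o(n)}$, the policy of Theorem~\ref{thm:main} also obtains $(1-o(1))\opt_i/n$ in expectation, where $\opt_i$ is the optimum over all items (Theorem~\ref{thm:random}). This too is best possible.
\end{itemize}
We do not claim that the lower-order term in \eqref{eq:Lambda} is tight, or that the bound is optimal when $m$ is superexponential in $n$.

\smallskip
\noindent\textbf{Technical Challenges.}
As no additive proxy is accurate enough, we do not construct the policy directly. We fix an optimal strategy for the coalition of all other agents and play against it several times. If the resulting bundles cover all items, then by subadditivity one of them is valuable. So the task is to cover the items with $(1+o(1))n$ plays against an adaptive opponent, leaving no item out. The obvious method takes a $1/n$ fraction of the uncovered items in each play and needs about $n\ln m$ plays. It is wasteful because the opponent may spend every move on the few items that we still need.

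We prevent this with two random choices. First, we split the items into random classes and give each class its own plays. The opponent does not know the class, so most of its moves hit irrelevant items. Second, all plays for a class follow the \emph{same} random order, so that items lost early in one play have priority in the next. An exponential potential shows that the combination wastes almost nothing (Lemma~\ref{lem:cover}).

A random initial order adds a difficulty. An early position may be far more valuable than an average one, so the cover must use every position about once. We obtain such a cover by rounding a fractional one in which no play is likely to take any particular item (Lemma~\ref{lem:fractional}).

\smallskip
\noindent\textbf{Related Work.}
Besides the bound above, Amanatidis et al.~\cite{ABLLR} prove bounds for non-monotone submodular objectives and, under a random order, the ex-ante bound $\opt_i/(2n+p)$ for monotone ones. Their policies run in polynomial time, so our results complement theirs. Goldberg, Hollender and Tyrovolas~\cite{GHT} study equilibria of the same turn-by-turn game. They prove hardness results for subadditive agents, and proportionality up to one item for additive agents. Connor et al.~\cite{Connor} analyze ex-ante envy in randomized Round-Robin. Share guarantees for subadditive agents under other allocation methods are given by Feige and Grinberg~\cite{FG} and Feige and Fine~\cite{FF}. We know of no published bound for subadditive agents in Round-Robin with $n\ge3$ that improves on $1/O(n\log m)$.

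Our game is a biased Maker--Breaker game \cite{CE} with a numerical payoff. Duffus, {\L}uczak and R\"odl~\cite{DLR} asked how much of the chromatic number of a graph Maker can retain in such a game. For bias one, strategy stealing applies, and for larger bias Alon, Hefetz and Krivelevich~\cite{AHK} gave bounds that are logarithmic in the number of vertices; see also \cite{Ferber}. The chromatic number of an induced subgraph is subadditive. Hence Theorem~\ref{thm:main} shows that in the $(1:b)$ game on the $m$ vertices of a graph $G$, Maker retains chromatic number $(1-o(1))\chi(G)/(b+1)$ whenever $\log m=o(b)$.

Several of our tools have precedents. Turning a cover into a value guarantee is a standard use of subadditivity; see, e.g., \cite{Feige}. Our critical labels are modeled on the analysis of the Ranking algorithm by Devanur, Jain and Kleinberg~\cite{DJK}. The use of hidden random thresholds to spread out an adversary's effort was suggested by the work of Bender, Farach-Colton and Kuszmaul~\cite{BFK} on cup games.

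\section{Preliminaries}

Let $M$ be a set of $m$ items and let $n\ge2$. Agent $i$ has an objective $f_i:2^M\to\mathbb{R}_{\ge0}$ with $f_i(\emptyset)=0$. The agent also has a constraint $\mathcal{I}_i\subseteq2^M$, which contains $\emptyset$ and is closed under taking subsets.

\begin{definition}
The function $f_i$ is \emph{subadditive} if $f_i(S\cup T)\le f_i(S)+f_i(T)$ for all disjoint $S,T\subseteq M$.
\end{definition}

All objectives below are subadditive. As in \cite{ABLLR}, an agent's solution may be any feasible subset of the items they took. Thus a bundle $A$ is worth
\[
\hf_i(A)=\max\{f_i(S):S\subseteq A,\ S\in\mathcal{I}_i\}\,.
\]
The function $\hf_i$ is monotone. It also satisfies $\hf_i(A\cup B)\le\hf_i(A)+\hf_i(B)$, because a feasible $S\subseteq A\cup B$ splits into the feasible sets $S\cap A$ and $S\setminus A$.

\subsection{Round-Robin as a Picking Game}\label{sec:game}

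The Round-Robin protocol runs for $\lceil m/n\rceil$ rounds. In each round, agents $1,\ldots,n$ in turn take one available item or pass. An agent \emph{secures} a value if some policy obtains at least that value regardless of what the others do. It is convenient to merge the others into a single opponent.

\begin{definition}
A \emph{picking game} on $V\subseteq M$ is given by a sequence of $|V|$ turns, each belonging to the \emph{agent} or to the \emph{opponent}. In each turn, its owner takes one remaining item of $V$. We say that the agent \emph{picks} items and the opponent \emph{removes} them. The sequence is \emph{$b$-bounded} if, for every $j\ge0$, each prefix with $j$ turns of the agent has at most $bj$ turns of the opponent.
\end{definition}

For any payoff that depends on the agent's final bundle, this is a finite zero-sum game of perfect information. It therefore has a value, and both sides have deterministic optimal strategies. Given a deterministic strategy $\sigma$ of the opponent, call a set \emph{$\sigma$-attainable} if it is contained in the agent's final bundle in some play against $\sigma$.

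Let $M_i$ be the set of items available at the first turn of agent $i$. From then on, Round-Robin is the picking game on $M_i$ in which single turns of the agent alternate with $n-1$ turns of the opponent. This sequence is $(n-1)$-bounded.

Passes do not affect this description. When another agent passes, agent $i$ can \emph{write off} an arbitrary remaining item and treat it as removed. If another agent takes an item that was already written off, this is treated as a pass. The result is a legal play of the picking game in which agent $i$ needs at most $\lceil m/n\rceil$ turns. For the same reason, the value of the Round-Robin picking game can only increase when items are added. The \emph{maximin policy} of agent $i$ plays optimally in this game on $M_i$ with payoff $\hf_i$.

\subsection{Benchmarks and Fairness Notions}

Following \cite{ABLLR}, let $\opt_i=\hf_i(M)$ and $\optm_i=\hf_i(M_i)$. The \emph{feasible maximin share} $\fmms_i$ is the largest $v$ such that $M$ contains $n$ disjoint sets of $\mathcal{I}_i$, each of value at least $v$. At most $n-1$ items are gone before agent $i$ moves, so one of these sets is intact and $\fmms_i\le\optm_i$. We also use the following approximate form of a notion of Conitzer, Freeman and Shah~\cite{CFS}.

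\begin{definition}
A bundle $A$ is \emph{$\rho$-proportional up to one item ($\rho$-PROP1)} for agent $i$ if $\hf_i(A\cup\{y\})\ge\rho\,\opt_i/n$ for some $y\in M$.
\end{definition}

\section{The Guarantee for Subadditive Objectives}

We prove the main result for arbitrary picking sequences, since this takes no extra work and covers agents with unequal shares of the turns.

\begin{theorem}\label{thm:main}
Let $b\ge1$. In any $b$-bounded picking game on $V\subseteq M$, agent $i$ can secure $\hf_i(V)/\Lambda(b,m)$. In particular, the maximin policy secures $\optm_i/\Lambda(n-1,m)$ in Round-Robin, which is $(1-o(1))\optm_i/n$ when $m=2^{o(n)}$.
\end{theorem}

\begin{proof}
We need the following covering lemma, in which the objective plays no role. It is proved right after the theorem.

\begin{lemma}\label{lem:cover}
Let $b\ge 1$, and let $\sigma$ be a deterministic strategy of the opponent in a $b$-bounded picking game on $V\subseteq M$. Algorithm~\ref{alg:cover} outputs at most $\Lambda(b,m)$ disjoint $\sigma$-attainable sets. With probability at least $1-1/e$, their union is $V$.
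\end{lemma}

Let $v$ be the value of the game with payoff $\hf_i$, and let $\sigma$ be an optimal strategy of the opponent. By monotonicity, $\hf_i(A)\le v$ for every $\sigma$-attainable set $A$. By the lemma, $V$ is a union of at most $\Lambda(b,m)$ such sets. Subadditivity gives $\hf_i(V)\le\Lambda(b,m)\,v$.
\end{proof}

\begin{algorithm}[ht]
\caption{Classwise First-Fit$(V,b,\sigma)$}\label{alg:cover}
\begin{algorithmic}[1]
\State $\eta=\min\{1,(L/b)^{1/3}\}$; \ $\lambda=\eta b$; \ $g=1+\lceil1/\eta\rceil$; \ $\tau=\ln\frac{g}{g-1}$; \ $r=\big\lceil\frac{\lambda\tau+L}{\ln(1+\eta)}\big\rceil$
\State Put each item of $V$ into one of $g$ classes, independently and uniformly at random
\For{each class $X$}
\State Order $X$ uniformly at random and mark all its items as uncovered
\For{$c=1,\ldots,r$}
\State Start a new play against $\sigma$, with all of $V$ available
\While{some uncovered item of $X$ is available at the agent's turn}
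\State Pick the first such item, mark it as covered, and let $\sigma$ respond
\EndWhile
\State Output the set of items picked in this play
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Before the proof, we describe its idea. Suppose that items carry hidden random labels and that the agent always picks the smallest one available. If an item survives for a long time in some play without being picked, then its label must be large. We show that after $r$ plays, every uncovered item is likely to have been certified in this way to lie outside the class. The opponent can slow the certification by removing items early, but each pick of the agent pays for only $b$ removals.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cover}}]
The output sets are disjoint. They are $\sigma$-attainable, because an interrupted play can be completed arbitrarily. Note that $\lambda\ge1$, since $b\ge 1$ and $L\ge1$.

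\smallskip
\noindent\emph{Labels.}
Fix one class. Give every $y\in V$ an independent label $t_y$, exponentially distributed with mean $1$; the labels are distinct almost surely. Since $1-e^{-\tau}=1/g$, the set $\{y:t_y\le\tau\}$, ordered by labels, has the same distribution as the ordered class.

We extend the process for this class to all of $V$. In each of the $r$ plays, the agent repeatedly picks the available uncovered item with the smallest label, until there is none. Within a play the picked labels increase. Hence the items with labels above $\tau$ are picked only after all picks from the class, and the extension does not change which items of the class are covered.

\smallskip
\noindent\emph{Critical labels.}
Fix an item $y$ and all labels except $t_y$. Consider the \emph{reference run}, in which $t_y=\infty$. Let $s_c(y)$ be the largest label picked in the first $c$ plays of this run at a moment when $y$ is available in the current play. If $y$ itself is picked in these plays, then $s_c(y)=\infty$. Let $s_0(y)=0$.

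The actual run agrees with the reference run until the first moment at which $y$ is available and the reference run picks a label larger than $t_y$. At that moment, the actual run picks $y$. Therefore:
\begin{enumerate}
\item[(a)] If $t_y<s_c(y)$, then $y$ is covered in the first $c$ plays.
\item[(b)] If $t_y>s_c(y)$, then $y$ is uncovered after $c$ plays, and these plays are those of the reference run.
\end{enumerate}
Moreover, the numbers $s_c(y)$ are nondecreasing in $c$ and independent of $t_y$.

\smallskip
\noindent\emph{The potential.}
Let $\Phi_c=\sum_{y\in V}\E[e^{-\lambda s_c(y)}]$, so that $\Phi_0\le m$. Let $A_c$ be the set picked in play $c$, and let $U_c$ be the set still uncovered after it. Put $w(t)=e^{-(\lambda-1)t}$, a nonincreasing function. Integrating over $t_y$ and using (a) and (b), we get
\begin{align}
\E\sum_{y\in U_c}w(s_c(y))&=\sum_{y\in V}\E\big[e^{-\lambda s_c(y)}\big]=\Phi_c\,,\label{eq:U}\\
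\E\sum_{y\in A_c}w(t_y)&=\sum_{y\in V}\E\int_{s_{c-1}(y)}^{s_c(y)}e^{-\lambda t}\,dt=\frac{\Phi_{c-1}-\Phi_c}{\lambda}\,.\label{eq:A}
\end{align}

We now compare the two sums for a fixed outcome of the labels. Let $x_1,\ldots,x_k$ be the picks of play $c$, in order. When the play stops, every item of $U_c$ has been removed by the opponent. Let $d_j$ be the number of items of $U_c$ that were removed when the agent had made exactly $j$ picks. The sequence is $b$-bounded, so $d_0=0$ and $d_1+\cdots+d_j\le bj$ for all $j$.

An item $y$ counted by $d_j$ was available when $x_j$ was picked. By (b), $s_c(y)\ge t_{x_j}$. Since $w(t_{x_1})\ge\cdots\ge w(t_{x_k})\ge 0$, summation by parts gives
\[
\sum_{y\in U_c}w(s_c(y))\le\sum_{j=1}^{k}d_j\,w(t_{x_j})\le b\sum_{j=1}^{k}w(t_{x_j})\,.
\]
Together with \eqref{e q:U} and \eqref{eq:A}, this yields $\Phi_c\le\frac{b}{\lambda}(\Phi_{c-1}-\Phi_c)$, that is, $\Phi_c\le\Phi_{c-1}/(1+\eta)$. Thus $\Phi_r\le m(1+\eta)^{-r}$.

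\smallskip
\noindent\emph{Nothing is left.}
Given $s=s_r(y)$, the probability that $y$ belongs to the class and stays uncovered is
\[
\Pr(s<t_y\le\tau)\le\frac1g\,\mathbf{1}[s<\tau]\le\frac1g\,e^{\lambda\tau}e^{-\lambda s}\,.
\]
We sum over all items and all $g$ classes. By the choice of $r$, the expected number of uncovered items is at most
\[
e^{\lambda\tau}\,m\,(1+\eta)^{-r}\le m\,e^{-L}=1/e\,.
\]
So $V$ is covered with probability at least $1-1/e$.

\smallskip
\noindent\emph{The number of sets.}
It remains to bound $gr$. If $L>b$, then $\eta=1$ and $g=2$, so
\[
gr=2\lceil b+L/\ln2\rceil\le b+6L\,.
\]
Otherwise $L=\eta^3b$ and $\eta^2b\ge1$. We have $g\tau\le g/(g-1)\le1+\eta$ and $g\le3/\eta\le3\eta b$. Using also $\eta/\ln(1+\eta)\le1+\eta/2$, we obtain
\[
gr\le g+\Big(1+\frac\eta2\Big)\Big(bg\tau+\frac{gL}{\eta}\Big)\le3\eta b+\Big(1+\frac\eta2\Big)(1+4\eta)\,b\le b+10\eta b\,.
\]
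As $\eta b=b^{2/3}L^{1/3}$ in this case, $gr\le\Lambda(b,m)$ always holds.
\end{proof}

The leading term of Theorem~\ref{thm:main} is optimal for every individual sequence. For Round-Robin, it remains optimal against the weaker benchmark $\fmms_i$.

\begin{example}\label{ex:tight}
Fix a sequence that starts with the agent, and let $b$ be the smallest number for which it is $b$-bounded. Some prefix has exactly $j\ge1$ turns of the agent and $bj$ turns of the opponent. Let the objective be additive and unconstrained, with value $1$ on $(b+1)j$ items and $0$ on the rest. An opponent who removes valuable items first holds the agent to $j$, a $1/(b+1)$ fraction of the total. For Round-Robin with at least $n$ items, this fraction is $1/n$.

Next, take $n$ disjoint blocks of $n$ items each. Let $f_1(S)=|S|$, and let the feasible sets be the subsets of single blocks. Then $\fmms_1=n$. In Round-Robin, the others can answer each pick of agent $1$ by taking the rest of its block, which holds agent $1$ to the value $1=\fmms_1/n$.\qed
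\end{example}

\subsection{Consequences for Fair Division}

Since $\fmms_i\le\optm_i$, Theorem~\ref{thm:main} and Example~\ref{ex:tight} show that the fraction of the feasible maximin share that can be secured is $(1-o(1))/n$ when $n^2\le m=2^{o(n)}$. For proportionality, we can use the cover to account for the items that were gone before the agent's first turn.

\begin{corollary}\label{cor:prop1}
In Round-Robin, every agent has a policy that ensures a $\rho$-PROP1 bundle for $\rho=n/\Lambda(n-1,m)$. If $m=2^{o(n)}$, then $\rho=1-o(1)$.
\end{corollary}

\begin{proof}
Consider the game on $M_i$ with payoff $\max_{y\in M}\hf_i(A\cup\{y\})$. Let $v$ be its value, and let $\sigma$ be an optimal strategy of the opponent. By Lemma~\ref{lem:cover}, $M_i$ is covered by at most $\Lambda(n-1,m)$ $\sigma$-attainable sets. Adding empty sets if necessary, we may assume that there are at least $n-1$ of them. Place the at most $n-1$ items of $M\setminus M_i$ into distinct sets. The resulting sets cover $M$, and each has $\hf_i$-value at most $v$. Hence $\opt_i\le\Lambda(n-1,m)\,v$.
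\end{proof}

Now view the protocol as an extensive-form game with utilities $\hf_1,\ldots,\hf_n$. Goldberg et al.~\cite{GHT} observe that additive agents obtain at least $\optm_i/n$ in equilibrium. Their deviation argument combines with Theorem~\ref{thm:main} as follows.

\begin{corollary}\label{cor:eq}
In every pure Nash equilibrium, each agent $i$ has utility at least $\optm_i/\Lambda(n-1,m)$.
\end{corollary}

\begin{proof}
Deviating to the maximin policy does not change $M_i$ and secures this value.
\end{proof}

\section{It Is Easy to Respond to Known Policies}

Theorem~\ref{thm:main} does not make the maximin policy efficient. For general constraints this is unavoidable: even a lone agent with a $p$-system needs exponentially many oracle queries to improve substantially on the factor $1/p$ \cite{BV}. The competition itself, however, is easy to handle if the others are predictable. This contrasts with the result of \cite{ABLLR} that improving on the greedy policy \emph{whenever possible} is NP-hard, even against known policies.

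\begin{theorem}\label{thm:algorithm}
Suppose that agent $i$ knows the policies of all others, and that these are deterministic and run in polynomial time. Given any $T\in\mathcal{I}_i$ with $T\subseteq M_i$, agent $i$ can compute picks that yield value at least $f_i(T)/\Lambda(n-1,m)$. The computation takes expected polynomial time and at most $\Lambda(n-1,m)$ value queries. In particular, an agent with a monotone objective and no constraint obtains $\optm_i/\Lambda(n-1,m)$.
\end{theorem}

\begin{proof}
Together with a fixed rule for writing off items, the policies of the others define a deterministic strategy $\sigma$ on $M_i$ that can be simulated in polynomial time. Repeat Algorithm~\ref{alg:cover} until its output $A_1,\ldots,A_K$ is a partition of $M_i$. By Lemma~\ref{lem:cover}, this takes $O(1)$ repetitions in expectation, and $K\le\Lambda(n-1,m)$.

The sets $A_c\cap T$ are feasible, and their values sum to at least $f_i(T)$. The agent queries these values and replays the play that produced the best set. For the last claim, take $T=M_i$.
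\end{proof}

\section{Optimal Ex-Ante Guarantees via a Random Order}

In \emph{Randomized Round-Robin} \cite{ABLLR}, the order of the agents is drawn uniformly at random once and is used in every round. No agent can secure more than $\opt_i/n$ in expectation, as an instance with a single valuable item shows. We prove that the maximin policy asymptotically matches this bound. Of course, it also keeps the guarantee of Theorem~\ref{thm:main} for every outcome of the draw.

\begin{theorem}\label{thm:random}
Let $g$ be a positive integer with $n\ge8g^8\ln(mn)$. In Randomized Round-Robin, an agent $i$ who follows the maximin policy obtains expected value at least $(1-12/g)\,\opt_i/n$. In particular, the agent obtains $(1-o(1))\opt_i/n$ when $m=2^{o(n)}$.
\end{theorem}

\begin{proof}
We may assume that $g>12$. Write $\hf=\hf_i$. In this section we use the parameters
\[
\eta=\frac1g\,,\qquad d=\lfloor\eta^3n\rfloor\,,\qquad h=gd\,,\qquad p=\frac gd\,.
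\]
The assumption on $n$ implies $d\ge\eta^3n/2$, $1\le h\le\eta^2n$, $p<1$, and $\eta^7n\ge2$.

For $\ell\in[n]$, consider the picking game on $M$ that corresponds to position $\ell$: the opponent has the first $\ell-1$ turns, and then the Round-Robin pattern follows. Let $v_\ell$ be its value with payoff $\hf$, and let $\sigma_\ell$ be an optimal deterministic strategy of the opponent. By Section~\ref{sec:game}, the maximin policy obtains at least $v_\ell$ in position $\ell$. So it suffices to prove
\begin{equation}\label{eq:goal}
\sum_{\ell=1}^{n}v_\ell\ge(1-12\eta)\,\hf(M)\,.
\end{equation}

For an ordering $\pi$ of $M$ and a position $\ell>h$, define the \emph{trial} $(\pi,\ell)$ as the following partial play against $\sigma_\ell$. Starting at their first turn, the agent scans the items once in the order $\pi$ and skips those that have been removed. Each available item is \emph{probed} by tossing a fresh coin that shows heads with probability $p$. On tails, the agent moves on without using a turn. On heads, the agent picks the item and the opponent responds. The set picked in the trial has value at most $v_\ell$. For $\ell\le h$, we let the trial probe and pick nothing, because these positions are reserved for single items.

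The next lemma provides a fractional cover of $M$ by trials and reserved items. Its proof follows the present one.

\begin{lemma}\label{lem:fractional}
There are a distribution $\mathcal{D}$ over orderings of $M$ and numbers $z_y\in[0,1]$, with $\sum_{y\in M}z_y\le h+d$, such that the following holds. Let a \emph{random trial} use $\pi\sim\mathcal{D}$ and an independent uniform $\ell\in[n]$. Then, for every $y\in M$,
\[
(1+\eta)\,n\Pr(y\text{ is picked in a random trial})+z_y\ge1-\eta^2\,.
\]
\end{lemma}

Call $y$ \emph{ordinary} if $z_y\le1-\eta$. Let $q_y=1-z_y$ for ordinary items and $q_y=0$ for the others. For ordinary $y$ we have $q_y\ge\eta$, and so $q_y-\eta^2\ge(1-\eta)q_y$. A probed item is picked with probability $p$, so the lemma gives
\begin{equation}\label{eq:probe}
\Pr(y\text{ is probed in a random trial})\ge\frac{1-\eta}{1+\eta}\cdot\frac{q_y}{pn}\,.
\end{equation}

We partition $M$ at random into a set $H$ and $g$ classes. Independently, each item $y$ joins $H$ with probability $1-q_y$ and joins each class with probability $\eta q_y$. We charge $H$ to the first $h$ positions and the classes to the remaining ones.

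\smallskip
\noindent\emph{The reserved items.}
Let $u_1\ge u_2\ge\cdots$ be the values $\hf(\{y\})$, padded with zeros. In position $\ell\le m$, one of the $\ell$ best items is available at the agent's first turn. Hence $v_\ell\ge u_\ell$ for every $\ell$. Also, $1-q_y\le z_y/(1-\eta)$ for every $y$, which gives $\sum_y(1-q_y)\le\frac{1+\eta}{1-\eta}h$. Writing $\hf(\{y\})\le u_h+\max\{\hf(\{y\})-u_h,0\}$, we get
\begin{equation}\label{eq:H}
\E\hf(H)\le\sum_{y\in M}(1-q_y)\hf(\{y\})\le\frac{1+\eta}{1-\eta}\,h\,u_h+\sum_{\ell\le h}(u_\ell-u_h)\le\frac{1+\eta}{1-\eta}\sum_{\ell\le h}v_\ell\,.
\end{equation}

\smallskip
\noindent\emph{Covering one class.}
Run $r=\lceil(1+10\eta)\eta n\rceil$ independent random trials, one after another. To generate their coins, give each item its own infinite sequence of independent coins, and let its successive probes use successive coins of that sequence. Every probe sees a fresh coin, so the trials are indeed independent.

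For ordinary $y$, let $k_y=\lceil(1+\eta)\eta q_y/p\rceil$. Since $\eta q_y/p\ge\eta^3d\ge\eta^6n/2\ge1/\eta$, we have
\[
\eta^6n/2\le k_y\le(1+2\eta)\,\eta q_y/p\,.
\]
The number of trials that probe $y$ is binomial. By \eqref{eq:probe}, its mean $\mu_y$ satisfies
\[
(1-\eta)\mu_y\ge\frac{(1+10\eta)(1-\eta)^2}{1+\eta}\cdot\frac{\eta q_y}{p}\ge k_y\,,
\]
where we used $\eta<1/12$. By the Chernoff bound, $y$ is probed fewer than $k_y$ times with probability at most
\[
e^{-\eta^2\mu_y/2}\le e^{-\eta^8n/4}\le(mn)^{-2}\,.
\]

Let $Y$ be the set of ordinary items $y$ that have a head among their first $k_y$ coins. If every ordinary $y$ is probed at least $k_y$ times, then every item of $Y$ is picked in some trial. This happens with probability at least $1-n^{-2}$.

Membership in $Y$ depends only on an item's own coins, so it is independent across items. For ordinary $y$, with $x=(1+\eta)\eta q_y$,
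\[
\Pr(y\in Y)=1-(1-p)^{k_y}\ge1-e^{-x}\ge x-x^2/2\ge\eta q_y\,.
\]
Consequently, the $r$ trials can be coupled with a class $X$ of our random partition so that $X\subseteq Y$. Under this coupling, the trials cover $X$ with probability at least $1-n^{-2}$.

\smallskip
\noindent\emph{Putting the parts together.}
Draw the partition first. Then, for each class, draw $r$ trials from their conditional distribution given that class in the above coupling. Each of the $gr$ trials is marginally a random trial. With probability at least $1-g/n^2\ge1-\eta$, the sets picked in the trials cover $M\setminus H$. By subadditivity and nonnegativity,
\[
(1-\eta)\,\hf(M)\le\E\hf(H)+\frac{gr}{n}\sum_{\ell>h}v_\ell\le(1+11\eta)\sum_{\ell=1}^{n}v_\ell\,.
\]
The last step uses \eqref{eq:H} and $gr/n\le1+10\eta+g/n\le1+11\eta$. Since $(1-\eta)/(1+11\eta)\ge1-12\eta$, this proves \eqref{eq:goal}. Finally, when $m=2^{o(n)}$, we may let $g$ tend to infinity with $n$.
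\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:fractional}}]
Fix an ordering $\pi$ and $j\in[m]$. For $\ell>h$, let $Q_\ell$ and $F_\ell$ be the numbers of heads and tails that the trial $(\pi,\ell)$ sees on the first $j$ items of $\pi$. Each of these items is either probed or removed before the scan reaches it. The number of removed ones is at most $\ell-1+(n-1)Q_\ell$. Hence $j\le\ell-1+nQ_\ell+F_\ell$, and since $Q_\ell$ is an integer,
\[
Q_\ell\ge\Big\lceil\frac{j-F_\ell-\ell+1}{n}\Big\rceil\ge\Big\lceil\frac{j-d-\ell+1}{n}\Big\rceil-\Big\lceil\frac{F_\ell-d}{n}\Big\rceil\ge\Big\lceil\frac{j-d-\ell+1}{n}\Big\rceil-\frac{F_\ell}{d}\,.
\]
For the last step, $\lceil(F_\ell-d)/n\rceil$ is nonpositive if $F_\ell\le d$, and is at most $\lceil F_\ell/d\rceil-1$ otherwise, as $d\le n$. Each probe uses a fresh coin, so $\E F_\ell\le\E Q_\ell/p=\eta d\,\E Q_\ell$. Therefore,
\[
(1+\eta)\,\E Q_\ell\ge\Big\lceil\frac{j-d-\ell+1}{n}\Big\rceil\,.
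\]

For every integer $J$, we have $\sum_{\ell=1}^{n}\lceil(J-\ell+1)/n\rceil=J$. We apply this with $J=j-d$ and drop the first $h$ terms, each of which is at most $j/n+1$. This gives
\[
(1+\eta)\sum_{\ell>h}\E Q_\ell\ge j-d-h-\frac{hj}{n}\ge(1-\eta^2)j-(h+d)\,.
\]
The left-hand side is nonnegative, so we may replace $h+d$ by $\min\{j,h+d\}$ on the right. Now define
\[
a^\pi_y=(1+\eta)\sum_{\ell>h}\Pr\big(y\text{ is picked in the trial }(\pi,\ell)\big)+\mathbf{1}\big[y\text{ is among the first }h+d\text{ items of }\pi\big]\,.
\]
We have shown that, for every $j$, the numbers $a^\pi_y$ sum to at least $(1-\eta^2)j$ over the first $j$ items of $\pi$.

Given any nonnegative weights $(w_y)_{y\in M}$, let $\pi$ sort the items by nonincreasing weight. Summation by parts yields $\sum_yw_ya^\pi_y\ge(1-\eta^2)\sum_yw_y$. By the minimax theorem, there is a distribution $\mathcal{D}$ with $\E_{\pi\sim\mathcal{D}}\,a^\pi_y\ge1-\eta^2$ for all $y$. The lemma follows by letting $z_y$ be the probability that $y$ is among the first $h+d$ items of $\pi\sim\mathcal{D}$.
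\end{proof}

\section{Discussion and Open Questions}

We have determined, up to a factor $1-o(1)$, what a subadditive agent can secure in Round-Robin when there are subexponentially many items. Both ex post and ex ante, the answer is the same as for an additive agent. The logarithmic gap between subadditive and XOS objectives survives only in a lower-order term. Three questions seem especially natural.

\smallskip
\noindent\textit{The lower-order term.}
The term $n^{2/3}\log^{1/3}m$ balances two losses. Large classes give the opponent too many relevant targets, while small classes fluctuate too much. Can the term be replaced by $O(\sqrt{n\log m})$, or even by $O(\log m)$?

\smallskip
\noindent\textit{More items.}
How far beyond $m=2^{o(n)}$ does the guarantee $(1-o(1))/n$ extend? Independent classes cannot go much further. With many more than $g^n$ blocks as in Example~\ref{ex:tight}, each of $g$ random classes is likely to contain an entire block, and it then needs $n$ plays of its own.

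\smallskip
\noindent\textit{Efficient policies against unknown opponents.}
Theorem~\ref{thm:algorithm} relies on simulating the other agents. Can a monotone unconstrained agent secure $\Omega(\optm_i/n)$ against arbitrary opponents with polynomially many demand queries, when $m$ is polynomial in $n$?

\end{document}
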